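# Packing Odd Circuits in Graphs with Vertices of Odd Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let (G, Σ) be a signed graph and let R be a set of vertices, called roots. We ask when the maximum size of a packing of odd circuits equals the minimum weight of a cover, for all nonnegative integral edge-capacities that have an even sum at each vertex outside R. Seymour answered this for R = V(G), and Geelen and Guenin for R = ∅. We answer it for every R. Equality holds if and only if none of the following is a rooted minor: odd-K₅; odd-K₅ with an edge removed and both ends of that edge roots; odd-K₄ with four roots. It follows that the theorems of Lins and of Okamura and Seymour remain true when two vertices have odd degree.

*Key Words:* evenly bipartite; strongly bipartite; signed graphs; rooted minors.

## 1. INTRODUCTION

Let (G, Σ) be a *signed graph*, that is, a graph G together with a set Σ ⊆ E(G). Loops and parallel edges are allowed. An edge, path or circuit is *odd* if it has an odd number of edges in Σ, and *even* otherwise. The sets Σ Δ δ(U), for U ⊆ V(G), are the *signatures*, and replacing Σ by Σ Δ δ(U) is *resigning* at U. A signature meets odd circuits in an odd number of edges and even circuits in an even number. Each minimal set of edges meeting all odd circuits is a signature.

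Write τ for the smallest size of a signature and ν for the largest number of edge-disjoint odd circuits. Then ν ≤ τ, and (G, Σ) *packs* if ν = τ. Given capacities w ∈ Z₊^{E(G)}, it *packs with respect to w* if it packs once each edge g is replaced by w_g parallel copies of the same sign. Equivalently, the linear program

min(wᵀx : x(C) ≥ 1 for each odd circuit C, x ≥ 0)

and its dual both have integral optimal solutions.

A *minor* is obtained by resigning, deleting edges and isolated vertices, and contracting even edges that are not loops. By *odd-Kₙ* we mean (Kₙ, E(Kₙ)). The following two results are our starting point.

**1.1** (Seymour [11]). *A signed graph packs with respect to all capacities if and only if odd-K₄ is not a minor of it.*

**1.2** (Geelen and Guenin [4]). *A signed graph packs with respect to all capacities w for which every w(δ(v)) is even if and only if odd-K₅ is not a minor of it.*

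The signed graphs in 1.1 are called *strongly bipartite*, and those in 1.2 *evenly bipartite*. These properties are the extremes of a single family. For R ⊆ V(G), call w *R-Eulerian* if w(δ(v)) is even for each v ∉ R. Call (G, Σ) *R-evenly bipartite* if it packs with respect to all R-Eulerian capacities.

We refer to the vertices of R as *roots*. *Rooted minors* of (G, Σ, R) are defined as minors are, with two additions: a vertex formed by contraction is a root if it contains a root, and we may drop a vertex from the set of roots. There are three *obstructions*, each indexed by its number of roots:

- N₀ is odd-K₅, with no roots;
- N₂ is odd-K₅ with one edge deleted, the two ends of that edge being the roots;
- N₄ is odd-K₄, with every vertex a root.

**Theorem 1.3.** *A signed graph (G, Σ) is R-evenly bipartite if and only if none of N₀, N₂, N₄ is a rooted minor of (G, Σ, R).*

For R = ∅ this is 1.2. For R = V(G) it is 1.1, because N₀ and N₂ contain odd-K₄. No obstruction is a rooted minor of another. Since N₄ requires four roots, we have in particular the following.

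**Corollary 1.4.** *Let (G, Σ) have at most two vertices of odd degree, and take these as roots. If neither N₀ nor N₂ is a rooted minor, then (G, Σ) packs.*

The next result was proved for Eulerian graphs by Lins [7].

**Corollary 1.5.** *Let G be embedded in the projective plane and have at most two vertices of odd degree. Then the maximum number of edge-disjoint one-sided circuits equals the minimum number of edges meeting all one-sided circuits.*

*Proof.* Sign G so that its odd circuits are the one-sided ones. Every minor inherits an embedding with this property. In such an embedding N₂ would have five faces, by Euler's formula. Each face would have even length, hence length at least four, and this is impossible with nine edges. Since N₀ contains the signed graph underlying N₂, Corollary 1.4 applies. ∎

The closest earlier extension of 1.2 is due to Abdi and Guenin [1]. They replace odd circuits by odd T-joins with |T| ≤ 2, and they retain an Eulerian hypothesis. We keep odd circuits and relax the hypothesis. On the dual side, Ageev, Kostochka and Szigeti [2] characterized the graphs in which T-cuts pack for every T. Their obstructions are built from K₄ and the prism, the planar duals of the graphs of N₄ and N₂.

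Our proof uses 1.2 and begins as its proof does, with odd circuits that overlap in a single edge. That method builds on work of Guenin [5, 6] and Schrijver [9], and our choice of counterexample is adapted from [1]. The new difficulty is that the edges outside the circuits form paths between roots. Because of these paths, some of the connections that make up odd-K₅ in [4] may be absent. We show that roots can always stand in for the absent connections.

## 2. MULTICOMMODITY FLOWS

Regard the edges in Σ as *demands* and the others as *supply edges*, and let c ∈ Z₊^{E(G)}. An *integer flow* consists of c_d supply paths joining the ends of d, for each d ∈ Σ, such that each supply edge g is used at most c_g times. A necessary condition for its existence is the *cut-condition*:

c(δ(U) − Σ) ≥ c(δ(U) ∩ Σ) for all U ⊆ V(G).

This says that Σ is a signature of minimum weight. If moreover (G, Σ) packs with respect to c, then a maximum packing has c(Σ) circuits, each with exactly one demand edge, and so it is an integer flow. (This observation is Lemma 2.2 of [4].) Theorem 1.3 therefore gives the following.

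**Theorem 2.1.** *Suppose that no obstruction is a rooted minor of (G, Σ, R) and that c is R-Eulerian. Then the cut-condition is necessary and sufficient for an integer flow.*

For the rest of this section c = 1, and degrees count both supply and demand edges. The next statement is the theorem of Okamura and Seymour [8] when all degrees are even. Frank [3] treated odd degrees on the outer face. Here the two odd vertices may lie anywhere.

**Corollary 2.2.** *Suppose that the supply graph is plane, that the ends of all demands lie on its outer face, and that at most two vertices have odd degree. Then the cut-condition implies that there is an integer flow.*

*Proof.* We use the known reduction to the projective plane (see [10, Chapter 74]). Add pendant supply edges so that the 2k ends of the demands are distinct leaves on the boundary of a disc. Assume k ≥ 2, as otherwise the result is trivial.

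Suppose that consecutive ends u, v belong to distinct demands that do not cross as chords. Identify u and v, and attach new leaves u′, v′ in the opposite order to serve as ends. This preserves the cut-condition and the set of odd vertices, and it increases the number of crossing pairs of demands. A flow in the new graph yields one in the old graph. Indeed, if the two paths use each other's old pendant edges, then by planarity they meet in the old graph, and we exchange their tails.

When no such u, v remain, any two consecutive ends belong to crossing demands. The clockwise distance from an end to its partner then never decreases as we go round the disc, so it always equals k. Hence the demands can be drawn through a crosscap so that the odd circuits are the one-sided ones. Now apply Corollary 1.5. ∎

**Corollary 2.3.** *Suppose that the supply graph is plane, that all degrees are even, and that all demands but one have their ends on the outer face. Then the cut-condition implies that there is an integer flow.*

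*Proof.* Route the other demands by Corollary 2.2, and delete them together with their paths. All degrees are still even, so the last demand lies in a circuit. ∎

## 3. DISENTANGLING PATHS

We need three lemmas. We identify a path with its edge set when convenient, and we delete loops created by contraction. The first lemma is an abstract form of [4, 4.8], with control over one arc.

**Lemma 3.1.** *Let H be an acyclic digraph that is the union of three arc-disjoint (y, x)-dipaths, and let 𝓜 be a family of sets of arcs. Call a set of arcs* free *if it includes no member of 𝓜. Suppose that ∅ is free and that no (y, x)-dipath is free. Then there exist*

- *vertex-disjoint trees F_x ∋ x and F_y ∋ y in the underlying graph,*
- *three arc-disjoint dipaths A₁, A₂, A₃ from F_y to F_x, internally disjoint from each other and from the trees, and*
- *a free set Z, disjoint from these trees and dipaths,*

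*such that no Z ∪ Aᵢ is free. The trees can be chosen to avoid any one given arc e with head x.*

*Proof.* We use induction on the number of arcs. Let P₁, P₂, P₃ be the three dipaths. Let Aᵢ be the segment of Pᵢ from y to its first vertex uᵢ of indegree at least two. By considering the earliest such vertex in an acyclic order, we may assume that u₁ = u₂. If u₁ = x, then the Pᵢ are internally disjoint, and we take trivial trees and Z = ∅. So assume that u₁ ≠ x.

When uᵢ ≠ x, form Hᵢ by contracting Aᵢ and deleting the segment from y to uᵢ of each other P_j through uᵢ. Then Hᵢ is again an acyclic union of three arc-disjoint dipaths, and e is an arc of it.

Suppose that A₁ is free. Each (y, x)-dipath of H₂ is one of H, or becomes one when A₁ is added. So we can apply induction to H₂ and the sets M − A₁ (M ∈ 𝓜) that lie in H₂. We then add A₂ to F_y and A₁ to Z. Thus we may assume that A₁ is not free, and likewise that A₂ is not free.

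Suppose that no (u₃, x)-dipath is free, so that u₃ ≠ x. Apply induction to H₃ and the members of 𝓜 that lie in H₃, and add A₃ to F_y.

Finally, let Z be a free (u₃, x)-dipath, possibly trivial. The arcs outside A₃ ∪ Z form A₁, A₂ and two arc-disjoint (u₁, x)-dipaths. The union of these last two dipaths contains u₃ and has no bridge, so it has a spanning tree F_x avoiding e. Take F_y = {y}. ∎

A *tricoloured graph* Γ is a graph whose vertices are partitioned into stable sets Y₁, Y₂, Y₃ and whose edges are all odd. Write Γᵢⱼ = Γ[Yᵢ ∪ Yⱼ]. The next two lemmas develop an argument of Schrijver [9]; see also [4, Lemma 4.1].

**Lemma 3.2.** *Let Γ be tricoloured, and let Iᵢ ⊆ Yᵢ (i = 1, 2, 3) be nonempty sets of* terminals*, at least one of them a singleton. Suppose that, for each i (mod 3), each vertex of Iᵢ is joined to Iᵢ₊₁ by a path in Γᵢ,ᵢ₊₁. Then, after resigning at some set of nonterminals, there are disjoint vertex sets V₁, V₂, V₃ such that*

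- *each Vᵢ is connected by even edges,*
- *any two of them are joined by an odd edge, and*
- *Vᵢ meets Iⱼ if and only if i = j.*

*Proof.* We use induction on |V(Γ)| + |E(Γ)|. For each vertex of Iᵢ choose a path as in the hypothesis, stopping at its first vertex in Iᵢ₊₁. We may assume that Γ is the union of these paths.

Suppose that all neighbours of a nonterminal u lie in one class. *Suppress* u: resign at u, contract its edges, and put the new vertex in that class. The new vertex is a terminal if it contains one. The hypotheses are preserved, and induction applies. So we may assume that each nonterminal of Yᵢ has a neighbour in Yᵢ₊₁, and hence lies on a chosen path that starts in Iᵢ.

If there are no nonterminals, then three steps from a singleton Iᵢ trace the required triangle. Otherwise we *rotate*, as follows. For each i, delete the edges between Yᵢ and Iᵢ₊₁. All neighbours of Iᵢ are now nonterminals of Yᵢ₊₁. Resign at every terminal, delete the isolated terminals, and contract the edges at the others. Put the new vertices arising from Iᵢ in Yᵢ₊₁, and call the set of them I′ᵢ₊₁. Let Γ′ be the resulting tricoloured graph.

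Each old nonterminal of Yᵢ is joined to I′ᵢ₊₁ in Γ′ᵢ,ᵢ₊₁, by an initial part of a chosen path. Each vertex of I′ᵢ contains such a nonterminal. It follows that all three sets I′ᵢ are nonempty and that they satisfy the hypotheses.

Apply induction to obtain V′₁, V′₂, V′₃, and let Vᵢ be the preimage of V′ᵢ₊₁. In total we have resigned at a set that includes all the old terminals. Resigning at its complement has the same effect. ∎

Now let Γ have one terminal vᵢ ∈ Yᵢ for each i, and possibly some roots. Form Γ⁺ by adding vertices x, y and odd edges xy, xvᵢ, yvᵢ (i = 1, 2, 3). Let Kᵢⱼ be the component of Γᵢⱼ that contains vᵢ. The pair ij is *linked* if Kᵢⱼ = Kⱼᵢ. Lemma 3.2 contains Schrijver's result:

**3.3.** *If all three pairs are linked, then Γ⁺ has an odd-K₅ minor that retains all seven edges at x and y.*

**Lemma 3.4.** *Suppose that*

1. *the pair 12 is linked;*
2. *for i = 1, 2, either the pair i3 is linked or both Kᵢ₃ and K₃ᵢ contain roots; and*
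3. *K₃₁ meets K₂₃, or K₃₂ meets K₁₃.*

*Then N₀ or N₂ is a rooted minor of Γ⁺.*

Condition 3 is automatic if 13 or 23 is linked, since v₃ is then a common vertex.

*Proof.* Take a counterexample minimizing |V(Γ)| + |E(Γ)|. A vertex witnessing condition 3 is v₃ or has neighbours in both Y₁ and Y₂, so suppression preserves the hypotheses. By minimality, therefore, every nonterminal of Yᵢ ∪ Yⱼ lies in Kᵢⱼ ∪ Kⱼᵢ. By 3.3, some pair is not linked.

Suppose first that just one pair is not linked, say 13. By minimality, K₁₂ and K₂₃ are paths between terminals, and K₁₃ and K₃₁ are paths from a terminal to a root. If the latter two are both trivial, then there are no nonterminals and Γ⁺ contains N₂. So, exchanging the names 1 and 3 if necessary, we may assume that K₃₁ has an edge.

Suppose instead that neither 13 nor 23 is linked. By symmetry, K₃₁ meets K₂₃. The common vertex is not v₃, so both components have edges. By minimality, K₁₂ is a (v₁, v₂)-path, and K₁₃ and K₃₂ are paths from a terminal to a root.

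In either case v₃ has a neighbour in Y₁, and all such neighbours are nonterminals. They lie on K₁₂, so the neighbour of v₁ on K₁₂ is a nonterminal too. Also v₂ has a neighbour in Y₃, and all such neighbours are nonterminals. (In the first case this holds because the path K₂₃ contains a nonterminal of Y₂.)

Rotate as in Lemma 3.2, resigning also at x and y. We obtain a rooted minor Γ′⁺ of Γ⁺. Each deleted edge is an end edge of one of the paths K₁₂, K₃₂, K₁₃, at v₂, v₃, v₁ respectively. Hence each nontrivial Kᵢⱼ yields a connected subgraph of Γ′ᵢⱼ, and this subgraph contains a root if ij was not linked. Each new terminal contains an old nonterminal, so it lies in such a subgraph for both of its pairs. Thus linked pairs stay linked, and conditions 1 and 2 hold.

In the first case condition 3 is automatic. In the second case, the images of K₃₁ and K₂₃ still meet, and they contain the new terminals of Y₁ and Y₃ respectively. So the new K₁₃ meets the new K₃₂. This contradicts minimality. ∎

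## 4. R-EVENLY BIPARTITE GRAPHS

*Proof of Theorem 1.3.* With unit capacities, which are Eulerian off the roots, N₀, N₂ and N₄ have τ = 4, 3, 2 and ν ≤ 3, 2, 1 respectively. So for necessity it is enough to see that being R-evenly bipartite passes to rooted minors. For a deleted edge, use capacity 0. For a contracted edge, use a very large capacity, of the parity that makes its non-root ends even. This leaves τ unchanged, and a packing in the larger graph yields one of the same size in the minor.

We turn to sufficiency. The obstructions are simple graphs, so adding parallel edges cannot create one. Call a signed graph a *counterexample* if it does not pack and, when rooted at its set T of odd-degree vertices, it has no obstruction as a rooted minor. It suffices to show that there are no counterexamples.

Suppose otherwise, and consider the counterexamples for which (|T|, τ, |V(G)|) is lexicographically least. They are connected and have no odd loops, and we may delete their even loops. None has τ + 1 parallel edges of the same sign. Indeed, a minimum signature would avoid these edges, so we could contract one of them without changing τ, and τ disjoint odd circuits of the contraction would lift to G. We can therefore choose a loopless such counterexample (G, Σ) with the most edges. From now on the roots are the vertices of T. By 1.2, T ≠ ∅.

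**4.1.** *(i) For each odd circuit C, some signature has at most τ − 2 edges outside C.*

*(ii) For each path P joining two distinct roots, some signature has at most τ − 1 edges outside P.*

*Proof.* Deleting C keeps T and lowers τ, so the result packs. It has at most τ − 2 disjoint odd circuits, since G has at most τ − 1. Deleting P lowers |T|, so the result packs, with at most τ − 1 circuits. ∎

Fix a root x. A minimum signature contains at most half of δ(x), so it misses some edge f = xy. Adding two copies of f changes none of T, τ and V(G), so the resulting signed graph packs. Hence G has τ odd circuits that are pairwise disjoint apart from f, with at most three of them containing f. Choose them so that the number r containing f is least. Then r ∈ {2, 3}. Let 𝒞 be the set of the other τ − r circuits, and let P₁, …, P_r be the (y, x)-paths obtained by removing f from these r circuits.

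If r = 2, the edges outside all τ circuits form a subgraph whose set of odd-degree vertices is T Δ {x, y}. This subgraph contains a path P₃ from y to a root t ≠ x, where P₃ is trivial if y ∈ T.

**4.2.** *P₁ ∪ P₂ ∪ P₃ contains no odd circuit.*

*Proof.* Suppose that Pᵢ ∪ Pⱼ contains an odd circuit C. If i, j ≤ r, then Pᵢ ∪ Pⱼ is Eulerian and has an even number of odd edges, so it contains a second odd circuit disjoint from C. These two circuits can replace Pᵢ + f and Pⱼ + f. If j > r, then C can replace Pᵢ + f. Either way r decreases, a contradiction.

So the parity of the subpath of Pᵢ from y to a vertex v does not depend on i. An edge of the union is odd exactly when these parities differ at its ends, and the claim follows. ∎

Direct the three paths away from y. If r = 2, add a *dummy arc* e from t to x; it is not an edge of G. Remove directed circuits until we are left with an acyclic union H of three arc-disjoint (y, x)-dipaths. Call a (y, x)-dipath *real* if it does not contain e. By 4.2, each real dipath forms an odd circuit with f. If r = 2 then e is in H, since otherwise G with two added copies of f would have τ + 1 disjoint odd circuits.

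Let D be the set of edges of G in H. Let J be the set of edges outside D + f and the circuits of 𝒞. The odd-degree vertices of J form T if r = 3, and T − {x, t} if r = 2. Hence:

(∗) *If |δ(K) ∩ J| is odd, then K contains a root.*

A signature B is *tight* if it contains f and exactly one edge of each circuit in 𝒞. It is *light* if in addition |B ∩ J| ≤ 1. The *trace* of a light signature B is B ∩ D, together with e if r = 2 and B meets J. Let 𝓜 be the family of all traces.

**4.3.** *With respect to 𝓜, the empty set is free and no (y, x)-dipath of H is free.*

*Proof.* A light signature with empty trace would have at most τ − 1 edges.

Let P be a (y, x)-dipath. The rest of H splits into two such dipaths, P′ and P″. Put k = 1 if both are real, and k = 0 otherwise. Some signature B has at most |𝒞| + k edges outside P + f. This follows from 4.1(i) if P is real, and from 4.1(ii), applied to the (x, t)-path P − e + f, if it is not.

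Now B meets each circuit of 𝒞 an odd number of times. If f ∉ B, then B also meets the k + 1 real dipaths among P′ and P″, which is impossible. So f ∈ B and B is tight. It meets each real dipath an even number of times, so it avoids P′ and P″ and has at most k edges in J. Its trace therefore lies in P. ∎

For signatures B and B′, a *(B, B′)-component* is the vertex set of a component of G ∖ (B ∪ B′).

**4.4.** *Let B and B′ be tight, and let K be a union of (B, B′)-components with x, y ∉ K. Then B Δ δ(K) is tight and is included in B ∪ B′.*

*Proof.* We have δ(K) ⊆ B ∪ B′ and f ∉ δ(K). A circuit of 𝒞 meets δ(K) either not at all or in exactly two edges, one from each signature. ∎

Apply Lemma 3.1 to obtain F_x, F_y, A₁, A₂, A₃ and Z, where the trees avoid e. If e lies on one of the dipaths, let that dipath be A₃. Let F be the subgraph of G formed by the two trees and the three dipaths, without e. The *interior* of Aᵢ is its set of vertices outside the trees. A *mate* of Aᵢ is a light signature whose trace lies in Z ∪ Aᵢ. Each Aᵢ has a mate. Since Z is free, every mate of Aᵢ meets Aᵢ when e ∉ Aᵢ.

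We next describe how three tight signatures S₁, S₂, S₃ give a tricoloured graph. Below, {i, j, l} = {1, 2, 3}. Let Uᵢⱼ be the vertex set with δ(Uᵢⱼ) = Sᵢ Δ Sⱼ and x, y ∉ Uᵢⱼ. Put Yᵢ = Uᵢⱼ ∩ Uᵢₗ, and let Y₀ consist of the remaining vertices. Then Uᵢⱼ = Yᵢ ∪ Yⱼ. Give G the signature S₁ Δ S₂ Δ S₃.

Call an edge *rigid* if it lies in none of the three signatures. A rigid edge is even and has both ends in one class. An edge lying in Sₗ alone is odd, and it joins Y₀ to Yₗ or Yᵢ to Yⱼ. In G[Y₁ ∪ Y₂ ∪ Y₃], delete the edges lying in two or more of the signatures and contract the rigid edges. The result is a tricoloured graph Γ⁰. The components of Γ⁰ᵢⱼ correspond to the (Sᵢ, Sⱼ)-components in Uᵢⱼ.

Suppose that F_x and F_y consist of rigid edges, and that Sᵢ meets Aᵢ while Sⱼ and Sₗ avoid it. Then Aᵢ lies in Y₀ ∪ Yᵢ. Its edges with exactly one end in Yᵢ are odd, and its other edges are rigid. To *shrink* Aᵢ, resign at its interior vertices in Y₀ and contract its interior to a single vertex vᵢ. In Γ⁰ this identifies the vertices that come from Aᵢ. When the trees are contracted to x and y, the vertex vᵢ is joined to both by odd edges. The one exception is when e ∈ Aᵢ: then vᵢ contains the root t, and the edge vᵢx is missing.

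Now let B₁, B₂, B₃ be mates of A₁, A₂, A₃, and use the notation above for this triple. Let Kᵢⱼ be the union of the (Bᵢ, Bⱼ)-components in Uᵢⱼ that meet Aᵢ. Call the pair ij *linked* if Kᵢⱼ meets Aⱼ. After shrinking, these definitions agree with those of Section 3.

**4.5.** *If ij is not linked, then Bᵢ Δ δ(Kᵢⱼ) is tight, is included in Bᵢ ∪ Bⱼ, and meets D only in Z.*

*Proof.* Apply 4.4, noting that δ(Kᵢⱼ) avoids Aⱼ and agrees with Bᵢ on Aᵢ. ∎

**4.6.** *Some pair is not linked.*

*Proof.* Otherwise shrink all three dipaths and apply 3.3. We obtain N₀, unless e ∈ A₃. In that case the edge xv₃ is missing and both of its ends are roots, so we obtain N₂. ∎

The following claim reduces all remaining cases to one configuration.

**4.7.** *There are tight signatures S₁, S₂, S₃, an edge d = ab of J, and a vertex set L with the following properties. Here Uᵢ, for i = 1, 2, is defined by δ(Uᵢ) = Sᵢ Δ S₃ and x ∉ Uᵢ.*

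*(i) S₁ and S₂ avoid J, S₃ ∩ J = {d}, and b ∈ U₂.*

*(ii) S₃ avoids F_x, F_y, A₁ and A₂, and Uᵢ meets F only in the interior of Aᵢ.*

*(iii) Every tight signature included in S₁ ∪ S₂ ∪ S₃ meets J ∪ A₁ ∪ A₂.*

*(iv) L is disjoint from U₁ ∪ U₂ and meets F only in the interior of A₃, and S₃ ∩ A₃ = δ(L) ∩ A₃. If e ∈ A₃, then L = ∅. If e ∉ A₃, then L contains a root and every component of (G ∖ S₃)[L] meets A₃.*

*(v) In G ∖ S₃ there is a path from a to F that avoids U₂ ∪ L.*

*Proof. Case 1: e ∈ A₃.* The mates B₁ and B₂ avoid J, since their traces do not contain e. By 4.5 and 4.6 there is a light signature S₃ with S₃ ∩ D ⊆ Z. As Z is free, S₃ contains an edge d of J. Take S₁ = B₁, S₂ = B₂ and L = ∅, and let b be the end of d in U₂. Then (i)–(iv) hold, with (iii) following from the freeness of Z.

The (S₂, S₃)-component W containing a is disjoint from U₂. If W missed F, then S₃ Δ δ(W) would violate (iii). This gives (v).

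*Case 2: e is on none of the dipaths.* Choose the mates so that as many pairs as possible are linked.

Suppose that ij is not linked, and let B be the signature given by 4.5. If B were light, its trace would lie in Z. (If e is in that trace, then e is in the trace of Bᵢ or Bⱼ, and so e ∈ Z.) Hence B has two edges in J. Therefore:

(∗∗) *If ij is not linked, then Bᵢ ∩ J = {bᵢ} and Bⱼ ∩ J = {bⱼ} for distinct edges bᵢ, bⱼ, and δ(Kᵢⱼ) ∩ J = {bⱼ}. In particular Kᵢⱼ contains a root.*

This holds for any choice of mates. Shrink the three dipaths. By (∗∗) and Lemma 3.4, at most one pair is linked. Consequently *no Aₗ has a mate avoiding J*, for by (∗∗) such a mate would make two pairs linked.

Suppose that no pair is linked. For (i, j, l) = (1, 2, 3), (2, 3, 1), (3, 1, 2), put B′ₗ = Bⱼ Δ δ(Kᵢⱼ). This signature is tight and avoids J. On D − Z it consists of Bᵢ ∩ Aᵢ and Bⱼ ∩ Aⱼ. So the triple B′₁, B′₂, B′₃ distributes the vertices of F among the classes just as the mates do.

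For this new triple, let K be the union of the (B′ᵢ, B′ⱼ)-components in Uᵢⱼ that meet Aᵢ. If K missed Aⱼ, then B′ⱼ Δ δ(K) would be a mate of Aₗ avoiding J. So all three pairs are linked for the new triple. The edges of F between Y₀ and the other classes now lie in two of the signatures, and so are even. Resigning at Y₀ makes them odd, and it affects neither f, nor Γ⁰, nor the other edges of F. Shrinking and 3.3 then give N₀, a contradiction.

So exactly one pair is linked for the mates, say 12. By Lemma 3.4, K₃₂ is disjoint from K₁₃. It is also disjoint from K₂₃. Put

S₁ = B₃ Δ δ(K₁₃), S₂ = B₃ Δ δ(K₂₃), S₃ = B₃, L = K₃₂, d = b₃,

and let b be the end of d in K₂₃. Then U₁ = K₁₃ and U₂ = K₂₃, and (i), (ii) and (iv) follow from (∗∗). A signature violating (iii) would be a mate of A₃ avoiding J.

Finally, let W be the (B₂, B₃)-component containing a. It is disjoint from U₂₃, which includes U₂ ∪ L. If W missed F, then B₃ Δ δ(W) would be a mate of A₃ with no edge in J − b₂. By (∗∗), using it in place of B₃ would make 23 linked as well as 12. This contradicts our choice of mates, and so (v) holds. ∎

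Keeping S₃, d and L fixed, choose S₁ and S₂ as in 4.7 with |U₂| minimum and, subject to that, with |U₁ Δ U₂| minimum. From now on the classes, the signs, the rigid edges and Γ⁰ refer to S₁, S₂, S₃. Thus U₁ = Y₁ ∪ Y₃ and U₂ = Y₂ ∪ Y₃, while F_x, F_y, A₃ and L lie in Y₀. By (ii) and (iii), we can shrink A₁ and A₂.

**4.8.** *(a) U₂ is a single (S₂, S₃)-component, and it meets A₂.*

*(b) The (S₁, S₃)-component in U₁ that contains an end of d meets A₁. Every other (S₁, S₃)-component in U₁ meets A₁ or U₂.*

*(c) Every (S₁, S₂)-component in Y₁ ∪ Y₂ meets A₂.*

*Proof.* For i = 1, 2, let K be the (Sᵢ, S₃)-component in Uᵢ that contains an end of d. Then S₃ Δ δ(K) is tight and avoids J, so K meets Aᵢ by (iii). For i = 2 this signature can replace S₂, and hence K = U₂.

Now let K be a component violating (c) or the second part of (b). Replacing S₁ by S₁ Δ δ(K) preserves (i)–(v) and removes K from U₁ Δ U₂, a contradiction. ∎

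The edges of J − d are rigid. By (∗), each of a and b is joined to a root by a path in J − d.

Let Γ arise from Γ⁰ by shrinking A₁ and A₂. By 4.8, Γ₁₂ contains a (v₁, v₂)-path P, Γ₁₃ contains a path from v₁ to a root, and Γ₂₃ contains a path from v₂ to a root.

By (iv), there is a path from F_y to a root that lies in (V(A₃) ∪ L) − V(F_x). We call it the *link*. Contracting the link into F_y, after resigning its other vertices as needed, makes y a root.

**4.9.** *Let Q be a path from a root to Y₁ ∪ Y₂ or to the interior of A₁ or A₂, with all vertices but the last in Y₀. Then Q meets F_x, F_y, A₃ or L.*

*Proof.* Suppose not, and take Q minimal. Contracting Q into its last vertex gives Γ a root in Y₁ ∪ Y₂. By 4.8(c), Γ₁₂ contains a path from this root to v₂.

We now have three paths from roots to P, one in each of Γ₁₂, Γ₁₃ and Γ₂₃. No vertex lies on all three. By Menger's theorem there are two disjoint paths in Γ from roots to P. Contract them into P, so that P contains two roots.

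Since P is odd, we can resign at its internal vertices so that its only odd edge lies between these two roots. Contract the rest of P, the two trees and the link. This gives N₄ on x, y, v₁, v₂. ∎

If b were in Y₂, then Y₂ would contain a root, contrary to 4.9. Hence b ∈ Y₃ and a ∈ Y₀. The edge d is odd, and the vertex of Γ⁰ containing b is a root.

Apply Lemma 3.2 to Γ⁰. For i = 1, 2, let Iᵢ consist of the vertices coming from Aᵢ, and let I₃ consist of the vertex containing b. The hypotheses hold by 4.8. Regard the resulting V₁, V₂, V₃ as vertex sets of G. Then V₃ contains b and a root, and for i = 1, 2 the path Aᵢ meets Vᵢ but neither of the other two sets. The resigning in the lemma does not affect d, the edges of F, or the edges within Y₀.

For i = 1, 2, add to F_y the part of Aᵢ before its first vertex in Vᵢ, and add to F_x the part after its last vertex in Vᵢ. Call the enlarged trees F*_y and F*_x. A subpath of A₁ or A₂ is even if both its ends are in Y₀, and odd if exactly one is. So contracting F*_x, F*_y, V₁, V₂ and V₃ gives odd-K₅ without the edges xV₃ and yV₃.

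Let W be the set of vertices that can be reached from a by rigid paths avoiding L. Thus W ⊆ Y₀.

**4.10.** *W is disjoint from F\*_x, F\*_y and A₃.*

*Proof.* Otherwise take a shortest rigid path in W from a to their union, and let p be its end.

If p ∉ F*_x, then p lies in F*_y or on A₃. In the latter case the subpath of A₃ from F_y to p is even, by (iv). So together with d we obtain an odd connection from V₃ to y. This gives N₂ with roots x and V₃.

If p ∈ F*_x, we obtain an odd connection from V₃ to x that is disjoint from the link. This gives N₂ with roots y and V₃. ∎

If W misses A₁ and A₂, then it misses F, and the path in (v) leaves W. The first edge by which it leaves is not rigid, and it lies in neither S₃ nor δ(U₂). So it is an odd edge from W to a vertex w ∈ Y₁.

Whether W meets A₁ ∪ A₂ or has such an edge, 4.9 shows that W contains no root. Hence the path in J − d from a to a root enters L, and some rigid edge joins W to L. In particular L ≠ ∅, so e ∉ A₃.

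Resign at the interior vertices of A₃ outside L. By (iv), the union of W, L and the interior of A₃ is now connected by even edges, and the two end edges of A₃ are odd. Contract this union to a vertex v₃. Then v₃ is a root, and it is joined to x and y by odd edges.

Suppose that W meets Aᵢ for some i ∈ {1, 2}, and put j = 3 − i. By 4.10, W meets Aᵢ only between the first and last vertices of Aᵢ in Vᵢ. A minimal subpath of Aᵢ from W to Vᵢ is odd, and it gives an odd connection from v₃ to Vᵢ. Resign at V₃ and contract it into Vⱼ. This gives N₂ with roots v₃ and Vⱼ, a contradiction.

So W misses F. Discard V₁, V₂, V₃ and the resigning that produced them, and return to Γ. Add v₃ to its third class, together with the edge v₃w. For the resulting tricoloured graph Γ′, the graph Γ′⁺ is a rooted minor of (G, Σ, T).

We check the hypotheses of Lemma 3.4 for Γ′. Condition 1 holds because of P. Condition 2 holds because v₃ is a root, and because the root containing b is joined to v₁ in Γ₁₃ and to v₂ in Γ₂₃. By 4.8(b), the component of Γ₁₃ containing w contains either v₁ or a vertex of Y₃. In the first case the pair 13 is linked. In the second case K₃₁ meets K₂₃, by 4.8(a). So condition 3 holds as well.

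Thus N₀ or N₂ is a rooted minor of (G, Σ, T). This contradiction completes the proof. ∎
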